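\documentclass[11pt]{article}
\usepackage{times}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,tikz}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{cor}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\inte}{\operatorname{int}}

\title{The Price of an Affine Buffer: A Tight Exponential Width Bound\\ for POLICEd Policies with One Hidden Layer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
POLICEd RL certifies a hard state constraint by making a neural policy exactly affine on a buffer region. We determine what this requirement costs for ReLU networks with one hidden layer. Fix a polytopic state space of dimension at least two, a polytopic buffer with nonempty interior, and any continuous piecewise affine target policy that is affine on the buffer. We prove a dichotomy. Either the target is itself a one-hidden-layer network, or the best uniform error of such networks with $N$ neurons that are affine on the buffer is $\Theta(1/\log N)$. In the second case, accuracy $\delta$ takes $\exp(\Theta(1/\delta))$ neurons, whatever the size of the weights. In fixed dimension, polynomially many neurons suffice if the affine requirement is dropped, or if a second hidden layer is allowed. We also construct planar linear control tasks in which the same exponential gap appears in the expected reward.
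\end{abstract}

\section{Introduction}

A safety certificate for a learned controller is usually obtained by restricting the controller. In POLICEd RL, Bouvier, Nagpal and Mehr~\cite{policedrl} impose a restriction that looks very mild. The policy must be affine on a buffer placed in front of the unsafe set, and safety can then be checked at the vertices of this buffer. The trained policy runs as fast as any other network of the same size. This leaves open how large that network must be to perform its task in the rest of the state space.

In this paper, we answer this question for networks with one hidden layer, which we call \emph{shallow}. Consider the state space $[-1,1]^2$, the buffer $\{y\ge 1/2\}$, and the policy
\begin{equation}\label{eq:toy}
\pi(x,y)=\max\big\{0,\ x-4\max\{0,y\}\big\}.
\end{equation}
It vanishes on the buffer and is computed by three neurons in two layers. We show that a shallow network that is affine on the buffer needs $\exp(\Theta(1/\delta))$ neurons to approximate it within $\delta$. The same holds for \emph{every} continuous piecewise affine policy that is affine on the buffer and is not already shallow.

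Our key insight is that the buffer has an effect far from where it is placed. A first-layer neuron bends along an entire hyperplane. Keeping these hyperplanes out of the buffer removes an open set of directions at every state, as shown in Figure~\ref{fig}. Fitting a policy with the remaining directions is a limited-angle tomography problem, which is exponentially ill-conditioned. By itself, this would only force large weights. We turn it into a bound on the width by showing that a network with bounded outputs cannot profit from large weights.

\begin{figure}[t]
\centering
\begin{tikzpicture}[scale=1.8]
\fill[blue!20] (-1,0.5) rectangle (1,1);
\fill[green!25] (0,0)--(1,0.5)--(1,-0.5)--cycle;
\fill[green!25] (0,0)--(-1,0.5)--(-1,-0.5)--cycle;
\draw (-1,-1) rectangle (1,1);
\node at (0,0.75) {$\cB$};
\draw[very thick] (0,-1)--(0,0)--(1,0);
\draw[very thick] (0,0)--(1,0.25);
\end{tikzpicture}
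\caption{The creases of policy~\eqref{eq:toy} (black) meet at the origin. A line through this point avoids the interior of the buffer (blue) only if it stays in the green sector.}
\label{fig}
\end{figure}

Our contributions hold in every fixed dimension $n\ge2$ and for every polytopic buffer with nonempty interior.
\begin{enumerate}
\item For each continuous piecewise affine target that is not shallow, we prove that shallow networks of width $N$ that are affine on the buffer have uniform error $\Omega(1/\log N)$. If their actions lie in a fixed bounded set, their mean error is $\Omega(1/\log^3N)$ (Theorem~\ref{thm:lower}).
\item We attain uniform error $O(1/\log N)$ for every Lipschitz target that is affine on the buffer (Theorem~\ref{thm:upper}). Two hidden layers attain a polynomial rate, so the lower bound cannot extend to deeper networks (Proposition~\ref{prop:deep}).
\item For each $k\ge5$, we give a planar linear task on which a certified policy with $2k+2$ neurons in two hidden layers earns $99\%$ of the optimal reward. Admissible shallow policies that are affine on the buffer need $\Omega(2^{k/3})$ neurons to earn any fixed positive fraction of it (Theorem~\ref{thm:task}).
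\end{enumerate}

Section~\ref{sec:related} discusses related works and Section~\ref{sec:prior} recalls POLICEd RL. Section~\ref{sec:framework} states the problem. Section~\ref{sec:lower} proves the lower bound and Section~\ref{sec:upper} the upper bounds. Section~\ref{sec:task} presents the control task, and Section~\ref{sec:conclusion} concludes.

\textit{Notation:} We write $t_+:=\max\{t,0\}$, and $[\![i,j]\!]$ for the integers from $i$ to $j$. For a vector, $|\cdot|$ is the maximum norm. For a function, $\|\cdot\|$ is the supremum of $|\cdot|$ over its domain. The letter $K$ denotes positive constants that may change from line to line and never depend on the width or the accuracy.

\section{Related works}\label{sec:related}

\subsection{Networks that are affine on a region}

The POLICE algorithm of Balestriero and LeCun~\cite{police} makes a network affine on a chosen polytope. It was applied to safe control in~\cite{policedrl}, to constraints of high relative degree in~\cite{highdegree}, and extended to several regions in~\cite{mpolice}. The last work describes POLICE as preserving expressiveness outside the constrained region. The evidence for expressiveness in these works is experimental, and we know of no earlier approximation rate for such networks.

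\subsection{Approximation and depth separation}

Unconstrained shallow networks are universal~\cite{leshno}, and sums of ridge functions remain dense when their directions are restricted to an open set~\cite{linpinkus}. Our upper bound borrows from~\cite{leshno,mhaskar} the idea of producing monomials by differencing in the weights. Exponential separations between depths are known when the dimension grows~\cite{eldan,daniely,srv,safran}, and some of them assume a bound on the weights~\cite{daniely,srv}. In fixed dimension, unconstrained shallow networks approximate Lipschitz functions at a polynomial rate. Our separation already occurs in the plane, and is caused by the buffer.

The description of a shallow network by its hyperplanes and the jumps across them is standard~\cite{dereich,lindsey}. It is used in~\cite{shmalo} to handle arbitrary weights in a different problem. We prove the two parts of this description that we need in Lemmas~\ref{lem:kinks} and~\ref{lem:corner}.

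\subsection{Tomography with missing data}

Ongie et al.~\cite{ongie} expressed the weight norm of a shallow ReLU network through the Radon transform. Keeping only the hyperplanes that miss a convex set gives the exterior problem of tomography. Its solution is unique by Helgason's support theorem~\cite{helgason}, but severely unstable~\cite{natterer}. Quinto~\cite{quinto} showed that singularities in the missing directions cannot be recovered stably. Our test functions follow this principle, with cutoffs of the kind used in analytic microlocal analysis~\cite[Section~8.4]{hormander}. Those results concern norms of densities, whereas we count neurons with arbitrary coefficients. Lemma~\ref{lem:key} provides the link.

\section{Prior Work}\label{sec:prior}

We recall the certificate of~\cite{policedrl}. A robot follows $\dot s=f(s,a)$, with states in a compact convex polytope $\cS\subset\R^n$ and actions in a compact convex set $\cA\subset\R^m$. A policy $\mu$ is \emph{admissible} if $\mu(\cS)\subseteq\cA$. The constraint $Cs\le d$ is protected by the buffer $\cB=\{s\in\cS: d-r\le Cs\le d\}$. Suppose that $Cf$ is within $\varepsilon$ of an affine function on $\cB\times\cA$, that $\mu$ is admissible and affine on $\cB$, and that
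\begin{equation}\label{eq:repulsion}
Cf\big(v,\mu(v)\big)\le-2\varepsilon\quad\text{at every vertex $v$ of $\cB$.}
\end{equation}
Then trajectories that start with $Cs<d$ and remain in $\cS$ keep $Cs<d$ \cite[Theorem~1]{policedrl}.

To make $\mu$ affine on $\cB$, the algorithm of~\cite{police} shifts the biases until no neuron switches inside $\cB$. Accordingly, we call a ReLU network \emph{POLICEd} if the input of each neuron is either nonnegative on all of $\cB$ or nonpositive on all of $\cB$.

\section{Framework}\label{sec:framework}

Throughout, $n\ge2$ and $\cB\subseteq\cS$ is any convex polytope with nonempty interior. A \emph{shallow network of width $N$} is a map on $\cS$ of the form
\begin{equation}\label{eq:shallow}
\mu(s)=A(s)+\sum_{j=1}^N c_j\,\big(\ell_j(s)\big)_+,
\end{equation}
where $A:\R^n\to\R^m$ and $\ell_j:\R^n\to\R$ are affine and $c_j\in\R^m$. All parameters are arbitrary real numbers. We call $\{\ell_j=0\}$ the \emph{kink} of neuron $j$. Form~\eqref{eq:shallow} also covers leaky ReLU and absolute value activations, since each is a linear function plus a multiple of $t_+$. The term $A$ can be implemented by $n$ further neurons that are active on all of $\cS$. Piecewise affine maps are understood to have finitely many pieces.

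\begin{problem}\label{prob}
Given a target policy $\pi:\cS\to\R^m$ that is affine on $\cB$, determine the decay of
\[
E_N(\pi):=\inf\big\{\|\mu-\pi\| : \mu\text{ is shallow of width at most $N$ and affine on $\cB$}\big\}.
\]
\end{problem}

Problem~\ref{prob} does not specify how $\mu$ is trained or made affine. A lower bound on $E_N$ therefore applies to every RL algorithm and to every replacement for POLICE.

\section{The Width Lower Bound}\label{sec:lower}

We will construct a test function that correlates with the target but barely correlates with any neuron whose kink misses the buffer. We first show that such a function also barely correlates with any bounded network of moderate width.

\subsection{Bounded networks with arbitrary weights}

\begin{lemma}\label{lem:kinks}
A shallow network that is affine on $\cB$ can be rewritten, without increasing its width, so that no kink meets $\inte\cB$.
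\end{lemma}
\begin{proof}
Absorb constant neurons into $A$. Using $(-t)_+=t_+-t$, merge neurons having the same kink, and delete those with $c_j=0$. If a remaining kink met $\inte\cB$, it would contain a point of $\inte\cB$ lying on no other kink. The Jacobian of $\mu$ would jump there by $c_j\nabla\ell_j^\top\ne0$, which is impossible.
\end{proof}

We will work on planar slices of $\cS$, in coordinates where all kinks are close to horizontal. Let $Q:=[-1,1]\times[-3,3]$.

\begin{definition}
For $\alpha\in(0,1]$, a function $g:Q\to\R$ is an \emph{$\alpha$-flat network of width $N$} if it is an affine function plus $\sum_{j=1}^Nc_j(y-p_jx-q_j)_+$ with all $|p_j|\le\alpha$. A \emph{test function} is a bounded measurable $\psi$, supported in $[-1,1]^2$, whose integral against every affine function is zero. Its \emph{response} is
\[
\Psi(p,q):=\iint\psi(x,y)\,(y-px-q)_+\,dx\,dy .
\]
\end{definition}

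A neuron whose kink misses $Q$ is affine on $Q$. Hence a planar shallow network is $\alpha$-flat as soon as the kinks that meet $Q$ have slopes in $[-\alpha,\alpha]$.

\begin{lemma}\label{lem:key}
Let $g$ be an $\alpha$-flat network of width at most $N$. Let $\psi$ be a test function whose response is $L$-Lipschitz, for the maximum norm, on the strip $|p|\le\alpha$. Then
\[
\Big|\iint g\,\psi\Big|\le 2(N+2)^3\,L\,\|g\| .
\]
\end{lemma}
\begin{proof}
The idea is to find one vertical line on which kinks are close only when their parameters are close. The whole integral can then be read from the values of $g$ on this line.

Merge neurons with equal parameters $(p_j,q_j)$. Let $\mathcal P$ consist of these parameters and the two points $(0,\pm3)$. For $x_0\in[-\frac12,\frac12]$ and $\lambda=(p,q)$, let $t(\lambda):=px_0+q$. We claim that $x_0$ can be chosen so that
\begin{equation}\label{eq:separate}
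|t(\lambda)-t(\lambda')|\ge (N+2)^{-2}\,|\lambda-\lambda'|\qquad\text{for all }\lambda,\lambda'\in\mathcal P .
\end{equation}
Consider one pair. If $|q-q'|\ge|p-p'|$, the left side is at least $|\lambda-\lambda'|/2$ for every $x_0$. Otherwise, \eqref{eq:separate} fails only for $x_0$ in an interval of length at most $2(N+2)^{-2}$. There are fewer than $(N+2)^2/2$ pairs, so these intervals do not cover $[-\frac12,\frac12]$. This proves the claim.

List the points of $\mathcal P$ with $t(\lambda)\in[-3,3]$ in increasing order of $t$, as
\[
\lambda_0=(0,-3),\quad\lambda_1,\ \dots,\ \lambda_I,\quad\lambda_{I+1}=(0,3),\qquad I\le N .
\]
Put $t_i:=t(\lambda_i)$. If $|q|\ge2$, the neuron $(y-px-q)_+$ is affine on $[-1,1]^2$, so $\Psi(p,q)=0$. This applies to $\lambda_0$, to $\lambda_{I+1}$, and to every unlisted point of $\mathcal P$.

Let $g_i$ be the slope of $g(x_0,\cdot)$ on $[t_i,t_{i+1}]$. For $i\in[\![1,I]\!]$, the coefficient of neuron $\lambda_i$ equals the slope jump $g_i-g_{i-1}$. Summation by parts gives
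\[
\iint g\,\psi=\sum_{i=1}^I(g_i-g_{i-1})\Psi(\lambda_i)
=-\sum_{i=0}^I\big(g(x_0,t_{i+1})-g(x_0,t_i)\big)\,\frac{\Psi(\lambda_{i+1})-\Psi(\lambda_i)}{t_{i+1}-t_i}.
\]
By~\eqref{eq:separate}, each of the last $I+1$ terms is at most $2\|g\|L(N+2)^2$ in absolute value.
\end{proof}

\subsection{Corners of the target policy}

We now show that a target that is not shallow has a point where the jump across a crease changes, as at the origin of Figure~\ref{fig}.

\begin{lemma}\label{lem:corner}
Let $\pi:\cS\to\R$ be continuous, piecewise affine, and not a shallow network. There are affine coordinates $(x,y,z)\in\R\times\R\times\R^{n-2}$ in which $Q\times[-1,1]^{n-2}\subset\cS$, finitely many distinct slopes $p_i\in[-1,1]$, and numbers $J_i^\pm$ with $J_1^+\ne J_1^-$, such that the following holds for every $z\in[-1,1]^{n-2}$.
\begin{enumerate}
\item[(i)] For $0<|x|\le1$, the slope of $y\mapsto\pi(x,y,z)$ on $[-3,3]$ jumps only at the points $y=p_ix$. The jump there is $J_i^+$ if $x>0$ and $J_i^-$ if $x<0$.
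\item[(ii)] Every scalar shallow network of width $N$ that is affine on $\cB$ restricts on $Q\times\{z\}$ to a $1$-flat network of width at most $N$.
\end{enumerate}
\end{lemma}
\begin{proof}
Choose a finite set $\mathcal H$ of hyperplanes $H=\{\ell_H=0\}$ that cut $\inte\cS$ into cells on which $\pi$ is affine. The other hyperplanes cut each $H\cap\inte\cS$ into pieces, which we call walls. By continuity, the affine piece of $\pi$ on the positive side of a wall exceeds the piece on its negative side by $J\ell_H$, for a number $J$ that we call the jump of the wall.

Suppose that all walls of each $H$ had the same jump $J_H$. Then $\pi-\sum_HJ_H(\ell_H)_+$ would have the same affine piece on both sides of every wall. A generic segment between two cells crosses only walls, so this function would be affine and $\pi$ would be shallow. Hence some $H_1\in\mathcal H$ has two walls with different jumps.

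A generic segment in $H_1$ between these walls meets the distinct $(n-2)$-dimensional flats $H_1\cap H$ one at a time. The jump changes at some crossing point $s_0\in\inte\cS$, lying on one such flat $\mathcal Z$. Every hyperplane of $\mathcal H$ through $s_0$ then contains $\mathcal Z$.

Pick $s_1\in\inte\cB$ on no hyperplane of $\mathcal H$. Take coordinates in which $s_0=0$, $\mathcal Z=\{x=y=0\}$ and $s_1=(0,1,0)$. The hyperplanes through $s_0$ miss $s_1$, so they have the form $H_i=\{y=p_ix\}$. Near the origin, each half $H_i\cap\{\pm x>0\}$ lies in a single wall, and the two halves of $H_1$ have different jumps. Across a wall of $H_i$ with jump $J$, the slope in $y$ jumps by $J|\partial_y\ell_{H_i}|$. This gives the description in (i) near the origin.

Choose $\rho>0$ such that $(x,1,z)\in\inte\cB$ whenever $|x|\le2\rho$ and $|z|\le\rho$. Fix such a $z$, and write the network as in Lemma~\ref{lem:kinks}. In this slice, its kinks miss the segment $[-2\rho,2\rho]\times\{1\}$. Those that meet $[-\rho,\rho]\times[-1,1]$ are therefore not vertical and have slope at most $2/\rho$ in absolute value.

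Finally, substitute $(\eta^2x,\eta y,\eta z)$ for $(x,y,z)$. This multiplies all slopes by $\eta$ and places the box $Q\times[-1,1]^{n-2}$ in a small neighborhood of $s_0$. Both claims hold for a sufficiently small $\eta>0$, which does not depend on the network.
\end{proof}

To localize our test functions, we use the cutoffs $\omega_M(t):=(1-t^2)_+^M$, which are of class $C^{M-1}$. Leibniz's rule applied to $(1-t)^M(1+t)^M$ gives, for $|t|\le1$ and $j\le M-1$,
\begin{equation}\label{eq:cutoff}
|\omega_M^{(j)}(t)|\le M^j(1-t^2)^{M-j}\sum_{i=0}^j\binom ji(1-t)^{j-i}(1+t)^i\le(2M)^j .
\end{equation}

\begin{lemma}\label{lem:test}
In the setting of Lemma~\ref{lem:corner}, there are $K,\kappa_0>0$ with the following property. For every sufficiently large integer $M$, and $k:=8M$, there is a test function $\psi$ such that
\begin{enumerate}
\item[(a)] $\iint|\psi|\le K$ and $\|\psi\|\le Kk^2$;
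\item[(b)] $\big|\iint\pi(x,y,z)\psi(x,y)\,dx\,dy\big|\ge\kappa_0/k$ for every $z\in[-1,1]^{n-2}$;
\item[(c)] the response $\Psi$ is $48k2^{-M}$-Lipschitz on the strip $|p|\le1$.
\end{enumerate}
\end{lemma}
\begin{proof}
We concentrate $\psi$ within distance about $1/k$ of the corner, and make it oscillate along every line of slope at most $1$. The rational function
\[
\Gamma(\xi,\zeta):=\sum_i\frac{J_i^+-J_i^-}{\xi+p_i\zeta}
\]
has a pole along $\xi=-p_1\zeta$, so it is not identically zero. It is therefore nonzero and of constant sign on some disc inside $(2,3)\times(-1,1)$. On this disc, $\xi+p\zeta\ge1$ whenever $|p|\le1$. Let $\varphi$ be a smooth probability density supported in the disc, and define
\begin{gather*}
\Phi(x,y):=\iint\varphi(\xi,\zeta)\sin(\xi x+\zeta y)\,d\xi\,d\zeta,\qquad \chi(x,y):=\omega_M(x)\omega_M(y),\\
h(x,y):=\chi(x,y)\,\Phi(kx,ky),\qquad \psi:=\partial_y^2h .
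\end{gather*}
Here $\Phi$ is an odd Schwartz function that does not depend on $M$. Two integrations by parts in $y$ show that $\psi$ is a test function.

\emph{(a)} By~\eqref{eq:cutoff}, $|\psi(x,y)|\le k^2\big(|\Phi|+2|\partial_y\Phi|+|\partial_y^2\Phi|\big)(kx,ky)$. Both bounds follow.

\emph{(b)} Integrate by parts twice in $y$, and use Lemma~\ref{lem:corner}(i) and the oddness of $h$:
\[
\iint\pi\,\psi=\sum_i(J_i^+-J_i^-)\int_0^1h(x,p_ix)\,dx .
\]
For fixed $t$, we have $\omega_M(t/k)\to1$ as $M\to\infty$. By dominated convergence,
\[
k\int_0^1h(x,p_ix)\,dx\ \longrightarrow\ \int_0^\infty\Phi(t,p_it)\,dt=\iint\frac{\varphi(\xi,\zeta)}{\xi+p_i\zeta}\,d\xi\,d\zeta .
\]
The last equality follows from $\int_0^\infty e^{-\eta t}\sin(bt)\,dt=b/(b^2+\eta^2)$ by letting $\eta\downarrow0$. Thus $k\iint\pi\psi$, which does not depend on $z$, tends to $\iint\varphi\,\Gamma\ne0$.

\emph{(c)} Integration by parts gives $\Psi(p,q)=\int h(x,px+q)\,dx$. For $(\xi,\zeta)$ in the disc, let
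\[
w(x):=\big(\partial_y\chi+\mathrm ik\zeta\chi\big)(x,px+q),
\]
which is supported in $[-1,1]$. Then
\[
\partial_q\Psi=\operatorname{Im}\iint\varphi(\xi,\zeta)\,e^{\mathrm ik\zeta q}\Big(\int w(x)\,e^{\mathrm ik(\xi+p\zeta)x}\,dx\Big)d\xi\,d\zeta,
\]
and $\partial_p\Psi$ is the same expression with $xw(x)$ in place of $w(x)$. For $j\le M-2$, inequality~\eqref{eq:cutoff} yields
\[
|w^{(j)}|\le(4M)^j(2M+k)\le2k(k/2)^j,\qquad |(xw)^{(j)}|\le4k(k/2)^j .
\]
Integrate the inner integral by parts $M-2$ times. Each step divides by $k(\xi+p\zeta)\ge k$. We obtain $|\partial_q\Psi|\le16k2^{-M}$ and $|\partial_p\Psi|\le32k2^{-M}$, which proves (c).
\end{proof}

We can now state our central result.

\begin{theorem}\label{thm:lower}
Let $\pi:\cS\to\R^m$ be continuous, piecewise affine, and not a shallow network. There is $\kappa>0$, depending only on $\pi$, $\cS$, $\cB$ and $\cA$, such that for all $N\ge2$, every shallow network $\mu$ of width at most $N$ that is affine on $\cB$ satisfies
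\[
\|\mu-\pi\|\ge\frac{\kappa}{\log N}.
\]
If $\mu$ is also admissible, then $\int_\cS|\mu-\pi|\,ds\ge\kappa/\log^3N$.
\end{theorem}
\begin{proof}
Some component of $\pi$ is not shallow, so we may work with that component alone. Fix $V\ge\|\pi\|+1$ that also bounds $\cA$. If $\|\mu\|>V$, then $\mu$ is not admissible and $\|\mu-\pi\|\ge1$, so there is nothing to prove. Assume $\|\mu\|\le V$.

Apply Lemma~\ref{lem:test} with $M:=\lceil4\log_2(N+2)\rceil+M_0$, for an integer $M_0$ to be chosen. On each slice $Q\times\{z\}$, Lemmas~\ref{lem:key}, \ref{lem:corner}(ii) and~\ref{lem:test}(c) give
\[
\Big|\iint\mu\,\psi\Big|\le96\,Vk\,(N+2)^32^{-M}\le96\,Vk\,2^{-M/4}\le\frac{\kappa_0}{2k},
\]
provided $M_0$ is large enough, independently of $N$. By Lemma~\ref{lem:test}(b),
\[
\Big|\iint(\mu-\pi)\,\psi\Big|\ge\frac{\kappa_0}{2k}.
\]
The two bounds of Lemma~\ref{lem:test}(a) now give $\|\mu-\pi\|\ge\kappa_0/(2Kk)$, and $\iint_Q|\mu-\pi|\ge\kappa_0/(2Kk^3)$ on each slice. Integrate the second inequality over $z$. Since $k\le K\log N$, both claims follow.
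\end{proof}

The buffer may be arbitrarily small and arbitrarily far from the corner. Its size and position affect only the constant $\kappa$.

\section{Upper Bounds}\label{sec:upper}

We now show that the uniform bound of Theorem~\ref{thm:lower} is tight, and that it disappears with a second hidden layer. We use Jackson's theorem in the following form~\cite{timan}. A $1$-Lipschitz function on a box is within $K/k$ of a polynomial of degree at most $k$ in each variable, where $K$ depends only on the box. The same holds for periodic functions and trigonometric polynomials.

\subsection{Reduction to one facet}

\begin{lemma}\label{lem:facet}
Write $\cB=\bigcap_i\{y_i\le0\}$ with one affine function $y_i$ per facet. Every $1$-Lipschitz $\pi:\cS\to\R$ that is affine on $\cB$ equals $A+\sum_iF_i$, where $A$ is affine, $F_i$ is $K$-Lipschitz on $\R^n$, and $F_i=0$ on $\{y_i\le0\}$. Here $K$ depends only on $\cB$.
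\end{lemma}
\begin{proof}
Let $A$ agree with $\pi$ on $\cB$. Extend $F:=\pi-A$ to $\R^n$ by composing with the Euclidean projection onto $\cS$. Then $F$ is $K$-Lipschitz and vanishes on $\cB$. Let $T:=\sum_i(y_i)_+$. Hoffman's bound~\cite{hoffman} states that $\operatorname{dist}(s,\cB)\le KT(s)$ for all $s$, so $|F|\le KT$. Define $F_i:=F\,(y_i)_+/T$ outside $\cB$ and $F_i:=0$ on $\cB$. This function is continuous because $|F_i|\le|F|$. Outside $\cB$, it is locally Lipschitz with constant at most $K+K|F|/T\le K$. Hence it is $K$-Lipschitz.
\end{proof}

For each facet, choose affine coordinates $(x,y)$ in which $y$ is a positive multiple of $y_i$ and $\cS\subseteq\Omega:=[0,1]^{n-1}\times[-1,1]$. We treat each facet and each output component separately, and place the resulting networks side by side. After scaling, it suffices to solve the following \emph{reduced problem}. Given a $1$-Lipschitz $F$ on $\Omega$ that vanishes for $y\le0$, approximate it by a network that vanishes on $\Omega\cap\{y\le0\}$ and whose neurons do not switch there.

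\subsection{One hidden layer}

We need an elementary bound for reading coefficients from values.

\begin{lemma}\label{lem:grid}
Let $\mathcal U:=\{0,\frac1M,\dots,1\}^\nu$. There are numbers $\theta_{\beta u}$, for $\beta\in[\![0,M]\!]^\nu$ and $u\in\mathcal U$, with $\sum_{\beta,u}|\theta_{\beta u}|\le(4e)^{\nu M}$ and the following property. For any polynomial $P$ of degree at most $M$ in each of $\nu$ variables, the coefficient of the monomial with exponent $\beta$ is $\sum_u\theta_{\beta u}P(u)$.
\end{lemma}
\begin{proof}
For $\nu=1$, take the coefficients of the Lagrange polynomials $\prod_{j\ne i}(Mt-j)/(i-j)$. For each $i$, their absolute values sum to at most $(2M)^M/(i!\,(M-i)!)$. The sum over $i$ is $(4M)^M/M!\le(4e)^M$. For general $\nu$, take products.
\end{proof}

\begin{theorem}\label{thm:upper}
Let $\pi:\cS\to\R^m$ be $L$-Lipschitz and affine on $\cB$. For every $N\ge2$, there is a POLICEd shallow network $\mu$ of width at most $N$ such that $\mu=\pi$ on $\cB$ and $\|\mu-\pi\|\le KL/\log N$. Here $K$ depends only on $\cS$, $\cB$ and $m$.
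\end{theorem}
\begin{proof}
We solve the reduced problem with error $K/k$ and $K^k$ neurons, for each integer $k\ge2$. Taking $k$ proportional to $\log N$ then proves the theorem; for bounded $N$, the zero network solves the reduced problem. The plan is to approximate $F$ by a polynomial, and to build its monomials from kinks whose tilt is proportional to their distance from the facet. Let $\nu:=n-1$.

\emph{Step 1: a polynomial.} Apply Jackson's theorem to $F(x,|y|)$ on $\Omega$. Keep the part of the polynomial that is even in $y$, and subtract its restriction to $y=0$, which is at most $K/k$ in absolute value. We obtain
\[
P(x,y)=\sum_{\beta\in[\![0,k]\!]^\nu}\ \sum_{j=2}^kP_{\beta j}\,x^\beta y^j,\qquad |P-F|\le K/k\ \text{ on }[0,1]^n .
\]
Since $|P|\le K$ there, Lemma~\ref{lem:grid} gives $\sum|P_{\beta j}|\le K^k$.

\emph{Step 2: replacing the monomials in $x$.} Let $\tau:=1/\big(4\nu(4e)^\nu\big)$. For $u,x\in[0,1]^\nu$, let $w_u(x):=1+\tau\langle u,x\rangle\in[1,2]$. For $j\in[\![2,k]\!]$,
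\[
w_u(x)^{1-j}=\sum_{i\ge0}\binom{i+j-2}{i}\big(-\tau\langle u,x\rangle\big)^i .
\]
The coefficient of $u^\beta$ in this series is $b_{\beta j}x^\beta$, where $|b_{\beta j}|\ge\tau^{\nu k}$. For an integer $M\ge\nu k$, the terms with $i>M$ contribute at most
\[
\sum_{i>M}2^{i+k}(\nu\tau)^i\le2^k(2\nu\tau)^M=2^{k-M}(4e)^{-\nu M}.
\]
Applying Lemma~\ref{lem:grid} to the truncated series, as a polynomial in $u$, gives
\[
\Big|x^\beta-b_{\beta j}^{-1}\sum_{u\in\mathcal U}\theta_{\beta u}\,w_u(x)^{1-j}\Big|\le\tau^{-\nu k}\,2^{k-M}.
\]
Take $M$ to be a sufficiently large fixed multiple of $k$, and substitute these approximations into $P$. This gives
\[
G(x,y)=\sum_{u\in\mathcal U}\sum_{j=2}^kG_{uj}\,y_+^j\,w_u(x)^{1-j},\qquad\sum_{u,j}|G_{uj}|\le K^k,
\]
with $|G-F|\le K/k$ on $[0,1]^n$. Both $G$ and $F$ vanish for $y\le0$, so this bound holds on all of $\Omega$.

\emph{Step 3: neurons.} For $w\ge1$, $y\le1$ and $j\ge2$, direct integration gives
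\[
y_+^j\,w^{1-j}=\int_0^1(y-tw)_+\ j(j-1)t^{j-2}\,dt .
\]
The weight $j(j-1)t^{j-2}$ has total mass $j\le k$. In the factor $(y-tw_u(x))_+$, round $t$ up to a multiple of $1/I$. This changes $G$ by at most $2kK^k/I$, which is at most $2/k$ for $I:=\lceil k^2K^k\rceil$. The result is a combination of the neurons $\big(y-\frac iIw_u(x)\big)_+$ with $i\in[\![1,I]\!]$ and $u\in\mathcal U$. Their number is $I(M+1)^\nu\le K^k$, and all are inactive on $\Omega\cap\{y\le0\}$.
\end{proof}

Theorems~\ref{thm:lower} and~\ref{thm:upper} solve Problem~\ref{prob} for all continuous piecewise affine targets. These include the policies computed by POLICEd ReLU networks of any depth.

\begin{cor}\label{cor:dichotomy}
Let $\pi$ be continuous, piecewise affine, and affine on $\cB$. If $\pi$ is a shallow network, then $E_N(\pi)=0$ for all large $N$. Otherwise $E_N(\pi)=\Theta(1/\log N)$, and the least width achieving uniform error $\delta$ is $\exp(\Theta(1/\delta))$ as $\delta\to0$.
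\end{cor}

The network of Theorem~\ref{thm:upper} equals $\pi$ on $\cB$, so it satisfies~\eqref{eq:repulsion} whenever $\pi$ does. If $\pi(\cS)\subset\inte\cA$, it is also admissible for large $N$ and inherits the full safety certificate.

\subsection{Two hidden layers}

Part (i) below is classical. We include its proof because part (ii) needs a bound on the coefficients. The exponents are not optimized.

\begin{proposition}\label{prop:deep}
Let $\pi$ be as in Theorem~\ref{thm:upper} and $\delta\in(0,1)$. Then uniform error $KL\delta$ is achieved by
\begin{enumerate}
\item[(i)] an unconstrained shallow network with at most $K\delta^{-2n-2}$ neurons;
\item[(ii)] a POLICEd network with two hidden layers and at most $K\delta^{-3n-5}$ neurons, equal to $\pi$ on $\cB$.
\end{enumerate}
\end{proposition}
\begin{proof}
(i) Take $F$ as in the reduced problem and extend it periodically by reflections. By Jackson's theorem, $F$ is within $K\delta$ of a sum of $K\delta^{-n}$ terms $b\cos\ell(s)$, where $|b|\le K$, $\ell$ is affine, and $|\ell|\le K/\delta$ on $\Omega$. Replace the cosine on $[-K/\delta,K/\delta]$ by its piecewise linear interpolant of mesh $\delta^{n+1}$. This interpolant has error at most $\delta^{n+1}$ and uses $K\delta^{-n-2}$ neurons, whose coefficients have absolute sum at most $K/\delta$. After rescaling the neurons, we obtain $g=\sum_jc_j(\ell_j)_+$ with at most $K\delta^{-2n-2}$ terms, such that on $\Omega$
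\[
|g-F|\le K\delta,\qquad|\ell_j|\le1,\qquad\sum_j|c_j|\le K\delta^{-n-2}.
\]

(ii) We move these neurons to the second layer, and switch on many small copies of $g$ one after another. Let $I:=\lceil\delta^{-n-3}\rceil$. For $i\in[\![1,I]\!]$, let $\chi_i(y)$ be the ramp that rises from $0$ to $1$ on $[(i-1)\delta/I,\,i\delta/I]$ and is constant elsewhere. The first layer consists of the neurons $(y-i\delta/I)_+$, $i\in[\![0,I]\!]$, and of $n$ always active neurons that carry the state. The output is
\[
\frac1I\sum_{i=1}^I\sum_jc_j\big(\ell_j(s)-1+\chi_i(y)\big)_+ .
\]
For $y\le0$, no neuron switches and the output is $0$. For $y\ge\delta$, the output is $g$. For $0<y<\delta$, at most one $\chi_i$ lies strictly between $0$ and $1$, so the output is at most $|g|+\sum_j|c_j|/I$ in absolute value. There $|F|\le\delta$ and $|g|\le K\delta$, so the error is again at most $K\delta$.
\end{proof}

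\section{A Control Task}\label{sec:task}

An approximation error need not cause a loss of reward. We now give a task where almost all the reward is lost. The state is $s=(x,y)\in\cS:=[-100,100]\times[-3,7]$, the action is $a\in\cA:=[-1,1]$, and
\[
\dot x=0,\qquad\dot y=6-y+a .
\]
The constraint is $y\le6$ and the buffer is $\cB=\{s\in\cS:5\le y\le6\}$. The dynamics are affine, so $\varepsilon=0$, and the action $a=-1$ satisfies~\eqref{eq:repulsion}. The robot starts at $y=-1$ with $x$ uniform on $[-1,1]$.

Fix an integer $k\ge5$. We divide $[-1,1]$ into $k+1$ lanes of alternating signs by setting
\[
\sigma(-\cos\vartheta):=-\operatorname{sign}\sin\big((k+1)\vartheta\big),\qquad\vartheta\in[0,\pi],
\]
and $\sigma:=0$ elsewhere. This classical Chebyshev sign pattern is orthogonal on $[-1,1]$ to every polynomial $P$ of degree less than $k$. Indeed, $P(-\cos\vartheta)\sin\vartheta$ is a combination of $\sin\vartheta,\dots,\sin k\vartheta$, while the sine series of the square wave contains only frequencies that are multiples of $k+1$. Define
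\[
\psi(x,y):=\sigma(x)\,\omega_k(y)/Z,\qquad Z:=\int\omega_k\ge\int_{|y|\le k^{-1/2}}(1-ky^2)\,dy\ge k^{-1/2}.
\]
The reward is $R(s,a):=a\,(6-y+a)\,\psi(s)$. It is the actuator's power $a\dot y$, weighted so that the robot should push in some lanes and brake in the others while $|y|\le1$. Let $\mathcal G(\mu)$ be the expected total reward, with discount factor $1$.

\begin{theorem}\label{thm:task}
In this task, every admissible Lipschitz policy has $\mathcal G\le1$. Moreover:
\begin{enumerate}
\item[(i)] An admissible unconstrained shallow network of width $2k+2$ never violates the constraint and has $\mathcal G\ge0.49$.
\item[(ii)] An admissible POLICEd network with $2k+2$ neurons in two hidden layers satisfies~\eqref{eq:repulsion} and has $\mathcal G\ge0.99$.
\item[(iii)] Every admissible shallow network of width $N$ that is affine on $\cB$ has $\mathcal G\le(N+2)^3\,2^{-k}$.
\end{enumerate}
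\end{theorem}
\begin{proof}
Under admissible actions the state stays in $\cS$, and $\dot y\ge4$ whenever $y\le1$. The robot thus crosses the zone $|y|\le1$ exactly once. Changing variables from time to $y$ gives
\[
\mathcal G(\mu)=\frac12\iint\mu\,\psi\ \le\ \frac12\iint|\psi|=1 .
\]
Replace the $k$ jumps of $\sigma$ in $(-1,1)$ by steep ramps, and extend the result by constants to a function $\Lambda:\R\to[-1,1]$. Then $\Lambda$ equals $-1$ plus a combination of $2k$ neurons that are inactive on $(-\infty,-1]$. For steep enough ramps, $\frac12\int\Lambda\sigma\ge0.99$.

(i) Take $\mu=\frac12\Lambda(x)-\frac12\big((y-1)_+-(y-2)_+\big)$. It is admissible and equals $\Lambda(x)/2$ for $y\le1$, so $\mathcal G\ge0.49$. For $y\ge2$ it is nonpositive. There $\dot y\le6-y$, so $y$ never reaches $6$.

(ii) Take $\mu=\Lambda\big(x-100(y-1)_+\big)$, with first-layer neurons $(x+101)_+$ and $(y-1)_+$. On $\cB$, both are active and the argument of $\Lambda$ is at most $-300$. Hence $\mu$ is POLICEd and equals $-1$ on $\cB$. It equals $\Lambda(x)$ for $y\le1$, so $\mathcal G\ge0.99$.

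(iii) Write the network as in Lemma~\ref{lem:kinks}. A kink that meets $Q$ and misses $\inte\cB$ is not vertical and stays at or below $y=5$ for $|x|\le100$. Its slope satisfies $99|p|\le8$, so the network is $\frac1{11}$-flat on $Q$.

The function $\psi$ is a test function. Its response is $\Psi(p,q)=\int\sigma(x)W(px+q)\,dx$, where $W(t):=Z^{-1}\int\omega_k(y)(y-t)_+\,dy$ satisfies $W''=\omega_k/Z$. Thus
\[
\partial_q\Psi=\int\sigma(x)\,W'(px+q)\,dx,\qquad\partial_p\Psi=\int\sigma(x)\,x\,W'(px+q)\,dx .
\]
Expand $W'(px+q)$ about $x=0$ to degree $k-2$. The Taylor polynomial contributes nothing to either integral, by the orthogonality of $\sigma$. For $|p|\le\frac1{11}$, by~\eqref{eq:cutoff} and $k^k/k!\le e^k$, the remainder is at most
\[
|x|^{k-1}\,\frac{\sqrt k\,(2k)^{k-2}}{11^{k-1}(k-1)!}\le|x|^{k-1}\,\frac{11}{4\sqrt k}\Big(\frac{2e}{11}\Big)^k\le|x|^{k-1}\,\frac{11}{4\sqrt k}\,2^{-k}.
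\]
Hence $|\partial_p\Psi|+|\partial_q\Psi|\le11k^{-3/2}2^{-k}\le2^{-k}$. Lemma~\ref{lem:key} with $\|\mu\|\le1$ completes the proof.
\end{proof}

For $k=100$, a certified policy with $202$ neurons in two hidden layers earns at least $0.99$. An admissible shallow policy that is affine on the buffer needs more than $10^9$ neurons to earn $0.01$.

\section{Conclusion}\label{sec:conclusion}

\noindent\textbf{Summary.} Shallow POLICEd networks can approximate every Lipschitz policy that is affine on the buffer. In dimension at least two, their rate is exactly $1/\log N$ for every such policy that is piecewise affine and not already shallow. Two hidden layers are therefore necessary and sufficient for a polynomial rate in fixed dimension. The same exponential gap can occur in the reward of a planar linear task.

\noindent\textbf{Limitations.} Our lower bounds concern one hidden layer of ReLU, leaky ReLU or absolute value neurons. They do not cover max-pooling, and they place no obstacle on the deeper networks used in practice. The constants in Corollary~\ref{cor:dichotomy} depend on the target and the geometry. The reward of Section~\ref{sec:task} is designed to expose the gap, and other tasks may not exhibit it. Our upper bounds are existence results and say nothing about training.

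\noindent\textbf{Future Directions.} The exact power of $\log N$ in the mean error remains open. It would also be useful to find the best polynomial rate for POLICEd networks with two hidden layers, and to compare it with that of unconstrained networks of the same depth.

\end{document}
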